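\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\V}[1]{\bm{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lo}{\backslash\mu}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\LOOE}{\epsilon_{\rm LOO}}
\newcommand{\Req}[1]{eq.~(\ref{eq:#1})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Approximate Cross-Validation in Elastic-Net\\ Multinomial Logistic Regression with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obuchi and Kabashima proposed two formulas that approximate leave-one-out cross-validation in sparse multinomial logistic regression from a single fit: a Newton step on the active set (ACV) and its self-averaging simplification (SAACV). We prove error bounds for both in which the number of classes $L$ may far exceed the feature dimension $N$. The penalty is an elastic net whose $\ell_2$ coefficient is bounded below. Given the labels, the $M$ feature vectors are independent, each within R\'enyi divergence $\kappa$ of a centered Gaussian law with covariance at most $I/N$. Suppose that the classes have comparable sizes, at most of order $N$, and that $\kappa+\ln L=o(N^{1/6})$. Then ACV is asymptotically exact whenever $L/M\to0$. This condition is sharp: for every fixed number of samples per class, we exhibit a model in which ACV has an explicit nonzero bias. If the Gaussian covariance is $I/N$, SAACV is asymptotically exact with no condition on $L/M$. It thus remains correct where the formula it was derived from fails. For any common covariance, a third formula using one extra unlabeled sample needs neither comparable class sizes nor a condition on $L/M$.
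\end{abstract}

\section{Introduction}\label{sec:intro}
Classification with thousands of labels is now routine, and its last stage is usually a multinomial logistic regression (MLR). The classes then often outnumber the features, and many of them have few examples. This paper asks whether cross-validation (CV) can still be approximated from a single fit in that situation.

Consider $M$ samples with features $\V{x}_\mu\in\mR^N$ and labels $y_\mu\in\{1,\dots,L\}$, where $L\ge2$. The weights $\V{W}=(\V{w}_a)_{a=1}^L$ define the overlaps $u_{\mu a}=\V{x}_\mu^\top\V{w}_a$. The estimator $\hat{\V{W}}$ minimizes
\begin{equation}\label{eq:H}
\mathcal{H}(\V{W})=\sum_{\mu=1}^Mq_\mu(\V{u}_\mu)+\sum_{a=1}^L\rho(\V{w}_a),
\end{equation}
where
\[
q_\mu(\V{u})=\ln\sum_ae^{u_a}-u_{y_\mu},\qquad
\rho(\V{w})=\lambda_1\|\V{w}\|_1+\frac{\lambda_2}{2}\|\V{w}\|_2^2 .
\]
Throughout, $\lambda_1\ge0$ and $\lambda_2>0$ are deterministic.

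Leave-one-out (LOO) CV solves this problem $M$ more times. \citet{OK} derived two formulas that avoid the refits. The first, ACV, assumes that deleting a sample leaves the active set unchanged. The second, SAACV, simplifies ACV by a cavity argument. Both derivations are heuristic. In simulations with up to $16$ classes, the authors observed that raising $L$ at fixed $M$ did no harm. We determine how far this observation extends.

The rigorous theory of such formulas mostly concerns one linear predictor. \citet{RM} treated smooth penalties, and \citet{SB} treated the $\ell_1$ penalty under support recovery. For Gaussian features with $M\asymp N$ and a ridge term, \citet{Auddy} and \citet{Lin} bounded the change of the active set. \citet{B1,B2} covered all finite strongly convex penalties by comparing the Newton step with a trace formula. A matrix-valued correction for multi-task least squares appears in \citet{TRB}. For the MLR, the high-dimensional analyses of \citet{Loureiro}, \citet{TB} and \citet{AMS} keep $L$ fixed. Large $L$ raises new obstacles. For example, Bellec's argument conditions on the fitted weights and overlaps and uses the randomness left in the design. When $L>N$, there may be none left.

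We allow $\ln L=o(N^{1/6})$. For features close to Gaussian in the sense of sec.~\ref{sec:data}, $\lambda_2$ bounded below, and classes of comparable size $O(N)$, we obtain the following picture. ACV is accurate when $L=o(M)$, and it can fail at any fixed integer value of $M/L$. For isotropic noise, SAACV is accurate on both sides of this threshold, down to one sample per class. No sparsity of the true weights and no model for the labels is required.

Our proof does not show that the active set is stable. Following \citet{B1}, we first express the LOO overlaps through a trace of the inverse Hessian. What remains is a random matrix problem, in which the active set and the class probabilities depend on the data. We remove this dependence by counting. An active set is described by $NL$ bits, and the softmax Hessian of a sample can be replaced by a sparse one described by $O(\sqrt N\ln L)$ bits. The relevant averages concentrate at the exponential rate $MN$, up to a factor depending on the class sizes. They can therefore be controlled for all active sets at once when $NL\ll MN$.

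In sec.~\ref{sec:form} we define the formulas and state the results. In sec.~\ref{sec:acc} we prove the bounds for the trace formula and ACV, and we analyze the failure of ACV. Limitations are discussed in sec.~\ref{sec:concl}. The proof for SAACV is given in the appendix.

\section{Formulation}\label{sec:form}
Let $\hat{\V{W}}^{\lo}$ minimize \Req{H} without the term $q_\mu$. We write $\hat{\V{u}}_\mu$ and $\hat{\V{u}}^{\lo}_\mu$ for the overlaps of $\V{x}_\mu$ with $\hat{\V{W}}$ and $\hat{\V{W}}^{\lo}$. The training error and the LOO error are
\[
\epsilon=\frac1M\sum_\mu q_\mu(\hat{\V{u}}_\mu),\qquad
\LOOE=\frac1M\sum_\mu q_\mu(\hat{\V{u}}^{\lo}_\mu).
\]
An approximation $\V{u}^\bullet_\mu$ of $\hat{\V{u}}_\mu^{\lo}$ gives the estimate $\epsilon^\bullet=M^{-1}\sum_\mu q_\mu(\V{u}_\mu^\bullet)$. We measure its accuracy by
\[
\cE^\bullet=\frac1M\sum_\mu\|\V{u}^\bullet_\mu-\hat{\V{u}}^{\lo}_\mu\|_\infty^2 .
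\]
Since $\|\nabla q_\mu\|_1\le2$, we have $|\epsilon^\bullet-\LOOE|\le2\sqrt{\cE^\bullet}$ for every $L$.

\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The Frobenius norm, the nuclear norm and the largest absolute entry are $\|\cdot\|_\Fr$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. For a positive definite matrix $H$ and an index set $A$, we write $H_A^{-1}$ for $(H_{AA})^{-1}$ padded with zeros.

We regard $\V{W}$ as an element of $\mR^L\otimes\mR^N$ and put $X^\mu=I_L\otimes\V{x}_\mu^\top$, so that $\V{u}_\mu=X^\mu\V{W}$. Let $\V{p}^\mu$ be the softmax of $\hat{\V{u}}_\mu$, and put
\[
\V{b}^\mu=\V{p}^\mu-\V{e}_{y_\mu},\qquad F^\mu=\diag(\V{p}^\mu)-\V{p}^\mu\V{p}^{\mu\top}.
\]
Then $\|\V{b}^\mu\|_1\le2$, and
\begin{equation}\label{eq:F}
F^\mu\succeq0,\qquad \tr F^\mu\le1,\qquad \sum_{a'}|F^\mu_{aa'}|\le2p^\mu_a .
\end{equation}
Let $A=\{(a,i):\hat w_{ai}\ne0\}$ be the active set and $A_i=\{a:(a,i)\in A\}$. Define
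\[
G=\lambda_2I+\sum_\mu X^{\mu\top}F^\mu X^\mu,\qquad J=G_A^{-1},\qquad
J^{\lo}=(G-X^{\mu\top}F^\mu X^\mu)_A^{-1},
\]
and the $L\times L$ matrices $C_\mu=X^\mu JX^{\mu\top}$ and $C^{\lo}_\mu=X^\mu J^{\lo}X^{\mu\top}$. The resolvent identity gives
\begin{equation}\label{eq:res}
J^{\lo}-J=J^{\lo}X^{\mu\top}F^\mu X^\mu J,\qquad
X^\mu J^{\lo}=(I+C_\mu^{\lo}F^\mu)X^\mu J .
\end{equation}

\subsection{Assumption on the data}\label{sec:data}
We condition on the labels, which are arbitrary, and assume the following.

\medskip\noindent
\textbf{Assumption (D).} \emph{The vectors $\V{x}_\mu$ are independent. For each $\mu$ there is a Gaussian law $Q_\mu=\mathcal{N}(0,\Sigma_\mu)$ with $\|\Sigma_\mu\|\le1/N$ such that the law $P_\mu$ of $\V{x}_\mu$ satisfies $P_\mu\ll Q_\mu$ and}
\[
\int\Big(\frac{dP_\mu}{dQ_\mu}\Big)^2dQ_\mu\le e^\kappa .
\]

In this normalization $\|\V{x}_\mu\|$ is at most of order one, and a constant $\lambda_2$ is the usual scaling in high dimensions. Two examples show the scope of (D).

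First, $\V{x}_\mu\sim\mathcal{N}(\V{m}_\mu,\Sigma_\mu)$ satisfies (D) with $\kappa=\max_\mu\V{m}_\mu^\top\Sigma_\mu^{-1}\V{m}_\mu$. This covers Gaussian mixtures with any number of components. After rescaling, it covers the simulated model of \citet{OK}, where $\Sigma_\mu=I/N$ and $\kappa$ is about the inverse noise variance.

Second, let the pairs $(\V{x}_\mu,y_\mu)$ be i.i.d., with $\V{x}_\mu\sim\mathcal{N}(0,\Sigma)$, $\|\Sigma\|\le1/N$, and any conditional law of the label. Given $y_\mu=a$, the density ratio is at most $1/\Pr(y=a)$. With probability at least $1-1/N$, no observed label has frequency below $1/(NML)$. Then (D) holds with $\kappa=\ln(NML)$.

\subsection{Approximate formulas}
The ACV formula of \citet{OK} is
\[
\V{u}_\mu^{\rm ACV}=\hat{\V{u}}_\mu+C_\mu(I-F^\mu C_\mu)^{-1}\V{b}^\mu=\hat{\V{u}}_\mu+C_\mu^{\lo}\V{b}^\mu ,
\]
where the second equality follows from \Req{res}.

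To state their SAACV formula, put $K(F,C)=(I+FC)^{-1}F$ for $F,C\succeq0$, and
\[
\Psi_s(C)=s\sum_{i=1}^N\Big(\lambda_2I_L+s\sum_\mu K(F^\mu,C)\Big)^{-1}_{A_i}.
\]
Let $\sigma_x^2=\sum_\mu\|\V{x}_\mu\|^2/(NM)$, and let $C_{\rm SA}\succeq0$ solve $C=\Psi_{\sigma_x^2}(C)$. By Lemma~\ref{lem:contr}, the solution exists and is unique. Then
\[
\V{u}_\mu^{\rm SA}=\hat{\V{u}}_\mu+C_{\rm SA}\V{b}^\mu .
\]

We compare both with a multiclass version of the trace formula in \citet{B1}. For a matrix $H$ with $N\times N$ blocks $H_{aa'}$, let $T_\mu(H)$ be the $L\times L$ matrix with entries $\tr(\Sigma_\mu H_{aa'})$. Put
\[
\V{u}_\mu^{\rm tr}=\hat{\V{u}}_\mu+T_\mu(J)\V{b}^\mu .
\]
This formula involves the unknown covariance. If all $\Sigma_\mu$ equal some $\Sigma$, we can use instead a \emph{probe}: one unlabeled vector $\V{x}_0$, independent of the data, that satisfies (D) with the same $\Sigma$ and $\kappa$. With $X^0=I_L\otimes\V{x}_0^\top$, put
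\[
\V{u}_\mu^{\rm pr}=\hat{\V{u}}_\mu+C_0\V{b}^\mu,\qquad C_0=X^0JX^{0\top}.
\]

\subsection{Summary of results}
Let $n$ be the size of the largest class, and put
\[
\Lambda=\ln(NML),\quad h=\kappa+\Lambda,\quad
\delta=\frac{\Lambda}{\sqrt N}+\frac\kappa N,\quad
\nu=n\Big(\Lambda+\frac{nh}{N}\Big),\quad \omega=\frac{\nu h}{N}.
\]
Let $\lambda=\min(1,\lambda_2)$. The letter $c$ denotes absolute constants that may change from line to line, and $x\lesssim y$ means $x\le c\lambda^{-c}y$. In particular, no constant depends on $L$ or $\lambda_1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that, if (D) holds and $\delta\le c_0$, the following hold with probability at least $1-c/(NML)$.
\begin{itemize}
\item[(a)] $\max_\mu\|\V{u}_\mu^{\rm tr}-\hat{\V{u}}_\mu^{\lo}\|_\infty^2\lesssim(1+\omega)h/N$. If all $\Sigma_\mu$ are equal, the same bound holds for $\V{u}_\mu^{\rm pr}$.
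\item[(b)] $\cE^{\rm ACV}\lesssim(1+\omega)\,L/M+(1+\omega)\delta$.
\item[(c)] If $\Sigma_\mu=I/N$ for all $\mu$, then $\cE^{\rm SA}\lesssim\omega\,L/M+(1+\omega)\delta$.
\end{itemize}
\end{theorem}

The bounds (b) and (c) differ only in the coefficient of $L/M$. The next statement shows what this difference means.

\begin{corollary}\label{cor}
Assume (D). Let $N\to\infty$ with $\lambda_2$ bounded below, $n=O(N)$ and $\kappa+\ln L=o(N^{1/6})$. With probability tending to one, $\cE^{\rm tr}=o(1)$, and $\cE^{\rm pr}=o(1)$ if the $\Sigma_\mu$ are equal. If also $n=O(M/L)$, then
\[
\cE^{\rm ACV}=O(L/M)+o(1),\qquad\text{and}\qquad\cE^{\rm SA}=o(1)\ \text{ when all }\Sigma_\mu=I/N .
\]
\end{corollary}

\begin{proof}
Since $M\le nL$, we have $h=o(N^{1/6})$. Moreover $\omega=O(h^2n/N)$ and $h/N\le\delta\le h/\sqrt N$. Hence $(1+\omega)\delta=O(h^3/\sqrt N)=o(1)$. If $n=O(M/L)$, then $\omega L/M=O(h^2/N)$.
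\end{proof}

The corollary covers the regime of fixed $L$ with $M\asymp N$. It also covers the regime $M\asymp NL$, where the data size is proportional to the number of parameters, with $L$ larger than any power of $N$. The condition $L/M\to0$ for ACV cannot be replaced by any constant bound.

\begin{theorem}\label{thm:fail}
Fix an integer $n\ge1$ and $\tau>0$. Take $L=N$ classes with $n$ samples each, independent $\V{x}_\mu\sim\mathcal{N}(0,I/N)$, $\lambda_2=1$ and $\lambda_1=\tau\sqrt{n/N}$. Let $g$ be a standard normal variable. As $N\to\infty$, in probability,
\[
\LOOE-\epsilon\to\Pr(|g|>\tau),\qquad
\epsilon^{\rm ACV}-\LOOE\to\sqrt{\frac2\pi}\,\frac{\tau e^{-\tau^2/2}}{n},\qquad
\epsilon^{\rm SA}-\LOOE\to0 .
\]
\end{theorem}

\section{Accuracy of the approximations}\label{sec:acc}
Let $P$ and $Q$ be the products of the $P_\mu$ and of the $Q_\mu$. ``With high probability'' means with $P$-probability at least $1-ce^{-\Lambda}$. We take $c_0$ small, so that $N$ is large, $\Lambda\ge1$ and $h\le c_0N$. By the Cauchy--Schwarz inequality, an event $E$ that depends on $j$ of the feature vectors satisfies
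\begin{equation}\label{eq:transfer}
P(E)\le\big(e^{j\kappa}Q(E)\big)^{1/2}.
\end{equation}
This also applies when the other vectors are held fixed. Under $Q$ we write $\V{x}_\mu=\Sigma_\mu^{1/2}\V{z}_\mu$ with $\V{z}_\mu$ standard Gaussian.

We use three standard inequalities. In the first two \citep[see][]{Vershynin}, $\V{z}$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Gaussian concentration.} If a set has probability at least $1/2$, then $\V{z}$ lies within distance $\sqrt{2t}$ of it with probability at least $1-e^{-t}$. In particular, Lipschitz functions of $\V{z}$ are sub-Gaussian.
\item \emph{Hanson--Wright.} We have $|\V{z}^\top H\V{z}-\tr H|\le c(\|H\|_\Fr\sqrt t+\|H\|t)$ with probability at least $1-2e^{-t}$. Also $\mathrm{Var}(\V{z}^\top H\V{z})\le2\|H\|_\Fr^2$.
\item \emph{Matrix Chernoff.} Let $S=\lambda_2I_d+\sum_jY_j$ with independent $0\preceq Y_j\preceq\gamma I$, and let $0<\varepsilon<1$. Then $(1-\varepsilon)\E S\preceq S\preceq(1+\varepsilon)\E S$ with probability at least $1-2d\,e^{-\varepsilon^2\lambda/(3\gamma)}$. This is Theorem~1.1 of \citet{Tropp}, after conjugating by $(\E S)^{-1/2}$ and splitting $\lambda_2I$ into small deterministic summands.
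\end{itemize}

\subsection{Bounds on the data and the weights}
Let $\cG$ be the set of data $\V{x}=(\V{x}_\mu)_\mu$ such that
\begin{equation}\label{eq:good}
\max_\mu\|\V{x}_\mu\|\le2,\qquad
\Big\|\sum_\mu t_\mu\V{x}_\mu\V{x}_\mu^\top\Big\|\le c_1\Big(1+\frac hN\sum_\mu t_\mu\Big)\quad\text{for all }\V{t}\in[0,1]^M,
\end{equation}
where $c_1$ is a large absolute constant. Each condition bounds a seminorm of $\V{x}$, so $\cG$ is convex.

\begin{lemma}\label{lem:good}
The set $\cG$ has probability at least $1-ce^{-\Lambda}$ under both $P$ and $Q$.
\end{lemma}

\begin{proof}
Since $Q$ itself satisfies (D), it suffices to treat $P$. The first condition follows from $Q(\|\V{x}_\mu\|>2)\le e^{-N/2}$ and \Req{transfer}.

Consider the matrix whose rows are $j$ given feature vectors. Under $Q$, its bilinear form on two unit vectors is Gaussian with variance at most $1/N$. A union bound over $1/4$-nets of the two spheres shows that its squared norm is at most $c(N+jh)/N$, except with probability $e^{-5jh}$. Under $P$ the exceptional probability is at most $e^{-2jh}$. We sum over the at most $e^{jh}$ choices of rows and over $j\ge1$. This gives the second condition for $\V{t}\in\{0,1\}^M$. A general $\V{t}$ is a convex combination of such vectors with at most $\lceil\sum_\mu t_\mu\rceil$ ones.
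\end{proof}

The next lemma is the reason why our constants do not grow with $L$. It shows that no class can collect much more probability mass than the size of the largest class.

\begin{lemma}\label{lem:load}
Let $\bar{\V{w}}=L^{-1}\sum_a\hat{\V{w}}_a$. On $\cG$, every class $a$ satisfies
\[
\|\hat{\V{w}}_a-\bar{\V{w}}\|^2+\sum_\mu p^\mu_a\lesssim\nu .
\]
\end{lemma}

\begin{proof}
Put $\V{d}=\hat{\V{w}}_a-\bar{\V{w}}$ and $\V{S}_a=\sum_{\mu:y_\mu=a}\V{x}_\mu$. Optimality gives $-\sum_\mu b_a^\mu\V{x}_\mu\in\partial\rho(\hat{\V{w}}_a)$. Since $\rho$ is nonnegative and $\lambda$-strongly convex,
\[
\frac\lambda2\|\V{d}\|^2+\sum_\mu p_a^\mu\,\V{x}_\mu^\top\V{d}-\V{S}_a^\top\V{d}
\le\rho(\bar{\V{w}})\le\frac1L\sum_{a'}\rho(\hat{\V{w}}_{a'})\le\frac{\mathcal{H}(\V{0})}{L}\le n\Lambda .
\]
Here we used $M/L\le n$. Jensen's inequality for the denominator of the softmax gives
\begin{equation}\label{eq:jensen}
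\V{x}_\mu^\top\V{d}\ge\ln(Lp_a^\mu).
\end{equation}
As $p\ln(Lp)\ge p-1/L$, we obtain
\[
\frac\lambda2\|\V{d}\|^2+\sum_\mu p^\mu_a\le n\Lambda+n+\|\V{S}_a\|\|\V{d}\|.
\]
Finally, \Req{good} gives $\|\V{S}_a\|^2\le c_1n(1+nh/N)\le c_1\nu$.
\end{proof}

\subsection{The trace formula}
We need a tail bound in place of the second-order Stein identity of \citet{BZ}. It follows from the Gaussian change of variables formula, an idea going back to \citet{Ramer}.

\begin{lemma}\label{lem:stein}
Let $\V{f}:\mR^N\to\mR^N$ be Lipschitz, with $\|\V{f}\|\le\sigma$, $\|\nabla\V{f}\|_\Fr\le\sigma$ and $\|\nabla\V{f}\|\le\gamma$ almost everywhere. For standard Gaussian $\V{z}$, with probability at least $1-2e^{-t}$,
\[
|\V{z}^\top\V{f}(\V{z})-\dv\V{f}(\V{z})|\le c(\sigma\sqrt t+\gamma t).
\]
\end{lemma}

\begin{proof}
For $|s|\le1/(2\gamma)$, the map $\V{z}\mapsto\V{z}+s\V{f}(\V{z})$ is a bi-Lipschitz bijection. Hence
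\[
1=\E\big[e^{-s\V{z}^\top\V{f}-s^2\|\V{f}\|^2/2}\det(I+s\nabla\V{f})\big].
\]
The power series of the logarithm gives $\ln\det(I+s\nabla\V{f})\ge s\dv\V{f}-s^2\sigma^2$. Thus $\E e^{-s(\V{z}^\top\V{f}-\dv\V{f})}\le e^{3s^2\sigma^2/2}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\mu$ and hold the other samples fixed. Let $\V{W}(\V{x})$ be the minimizer when $\V{x}_\mu=\V{x}=\Sigma^{1/2}\V{z}$. We drop the index $\mu$ from $\Sigma$, $\V{p}$, $\V{b}$ and $F$. By strong convexity, $\V{W}(\V{x})$ is locally Lipschitz and
\begin{equation}\label{eq:stab}
\|\V{W}(\V{x})-\hat{\V{W}}^{\lo}\|\le\|\V{b}\otimes\V{x}\|/\lambda\le2\|\V{x}\|/\lambda .
\end{equation}

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. So for almost every $\V{z}$ the inactive components have derivative zero. The active components satisfy a smooth stationarity equation in a neighborhood of $\V{z}$. Differentiating it gives
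\begin{equation}\label{eq:deriv}
d\V{W}=-J\big(\V{b}\otimes d\V{x}+(F\mathsf{W}d\V{x})\otimes\V{x}\big),\qquad d\V{x}=\Sigma^{1/2}d\V{z},
\end{equation}
where $\mathsf{W}$ is the $L\times N$ matrix with rows $\V{w}_a(\V{x})^\top$.

Let $\bar{\V{w}}^{\lo}$ be the average of the $\hat{\V{w}}_a^{\lo}$, and put $B=1+\max_a\|\hat{\V{w}}_a^{\lo}-\bar{\V{w}}^{\lo}\|$. This number does not depend on $\V{z}$. We have
\[
F\mathsf{W}=\sum_ap_a(\V{e}_a-\V{p})\big(\V{w}_a(\V{x})-\bar{\V{w}}^{\lo}\big)^\top ,
\]
so \Req{stab} gives $\|F\mathsf{W}\|_*\lesssim B$ when $\|\V{x}\|\le3$.

Fix a class $a$ and put $\V{f}_0(\V{z})=\Sigma^{1/2}(\V{w}_a(\V{x})-\hat{\V{w}}_a^{\lo})$. For $\|\V{z}\|\le3\sqrt N$ we have $\|\V{f}_0\|\lesssim N^{-1/2}$, and by \Req{deriv}
\[
\nabla\V{f}_0=-\Sigma^{1/2}\Big(\sum_{a'}J_{aa'}b_{a'}\Big)\Sigma^{1/2}-Z,\qquad\|Z\|_*\lesssim B/N .
\]
The first term has operator norm $\lesssim1/N$ and trace $-(T_\mu(J)\V{b})_a$. Multiply $\V{f}_0$ by the cutoff $\min\{1,(3-\|\V{z}\|/\sqrt N)_+\}$. The resulting $\V{f}$ satisfies Lemma~\ref{lem:stein} with $\sigma\lesssim N^{-1/2}+B/N$ and $\gamma\lesssim B/N$. For almost every $\V{z}$ with $\|\V{z}\|<2\sqrt N$,
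\[
\V{z}^\top\V{f}-\dv\V{f}=u^{\rm tr}_{\mu a}-\hat u^{\lo}_{\mu a}+\tr Z .
\]

Take $t=5h$ and a union bound over $a$. Outside an event of $Q_\mu$-probability at most $2Le^{-5h}+e^{-N/2}$,
\[
\|\V{u}^{\rm tr}_\mu-\hat{\V{u}}_\mu^{\lo}\|_\infty\lesssim\sqrt{h/N}+Bh/N .
\]
By \Req{transfer} with $j=1$, this holds for all $\mu$ with high probability. On $\cG$, Lemma~\ref{lem:load} and \Req{stab} give $B^2\lesssim\nu$. This proves the first claim.

For the probe, condition on the training data and apply the Hanson--Wright inequality with $t=5h$ to the $L^2$ entries $\V{x}_0^\top J_{aa'}\V{x}_0$. With \Req{transfer}, this gives $\|C_0-T_\mu(J)\|_{\max}\lesssim\sqrt{h/N}$ with high probability. The second claim follows from $\|\V{b}^\mu\|_1\le2$.
\end{proof}

The probe formula can be evaluated without forming $C_0$. Draw $m\ge\Lambda$ independent uniform vectors $\V{s}_j\in\{\pm1\}^L$, and replace $C_0\V{b}^\mu$ by $m^{-1}\sum_j(\V{s}_j^\top\V{b}^\mu)C_0\V{s}_j$. Each component of a summand is a product of two sub-Gaussian variables of norm $\lesssim1$. By Bernstein's inequality, all $ML$ overlaps change by $\lesssim\sqrt{\Lambda/m}$ with high probability. Each $C_0\V{s}_j$ requires one linear solve with $G_{AA}$, and a multiplication by this matrix costs $O(MNL)$.

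\subsection{Handling the dependence of the Hessian on the data}\label{sec:profiles}
In proving parts (b) and (c) we may assume $\delta\le c_0\lambda$. Otherwise $1\lesssim\delta$, while on $\cG$ all the corrections to $\hat{\V{u}}_\mu$, exact or approximate, are $\lesssim1$. Put
\[
\eta=L/M+\delta .
\]

A \emph{profile} $\theta$ consists of a set $A$ of pairs $(a,i)$, probability vectors $\V{p}^\mu$, and matrices $F^\mu$ satisfying \Req{F}. For any profile and any data, we define $\V{b}^\mu$, $G$, $J$, $J^{\lo}$, $C_\mu^{\lo}$ and $\Psi_s$ by the formulas of sec.~\ref{sec:form}. The identities in \Req{res} still hold. The fit has a profile $\hat\theta$, which depends on the data.

Let $k=\lceil\sqrt N\rceil$. A profile is \emph{sparse} if for each $\mu$ there are $k$ pairs of classes $(a_j,a_j')$ such that
\begin{equation}\label{eq:sparse}
\V{p}^\mu=\frac1{2k}\sum_{j=1}^k(\V{e}_{a_j}+\V{e}_{a_j'}),\qquad
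F^\mu=\frac1{2k}\sum_{j=1}^k(\V{e}_{a_j}-\V{e}_{a_j'})(\V{e}_{a_j}-\V{e}_{a_j'})^\top .
\end{equation}
Any choice of pairs satisfies \Req{F}. Let $\Theta$ be the set of sparse profiles with $\max_a\sum_\mu p_a^\mu\le c_2\lambda^{-c_2}\nu$, where $c_2$ is a large absolute constant. This set is deterministic, and
\begin{equation}\label{eq:count}
\ln|\Theta|\le NL+2kM\ln L\le4MN\eta .
\end{equation}

We approximate $\hat\theta$ by random sampling, as in Maurey's empirical method \citep{Pisier} and in graph sparsification \citep{SS}. Let $\tilde\theta$ have the active set of the fit, and draw all classes $a_j,a_j'$ for sample $\mu$ independently from the fitted $\V{p}^\mu$. Tildes mark the quantities of $\tilde\theta$.

\begin{lemma}\label{lem:sparse}
For data in $\cG$, with probability at least $3/4$ over the sampling, $\tilde\theta\in\Theta$ and
\[
\frac1M\sum_\mu\|\tilde{\V{b}}^\mu-\V{b}^\mu\|^2+\|\tilde J-J\|^2+\max_\mu\|\tilde J^{\lo}-J^{\lo}\|^2\lesssim\delta .
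\]
\end{lemma}

\begin{proof}
We have $\E\tilde{\V{p}}^\mu=\V{p}^\mu$, $\E\tilde F^\mu=F^\mu$ and $\E\|\tilde{\V{p}}^\mu-\V{p}^\mu\|^2\le1/k$. Markov's inequality bounds the first term.

The sum $\sum_\mu\tilde p_a^\mu$ has independent terms in $[0,1]$, and its mean is $\lesssim\nu$ by Lemma~\ref{lem:load}. Since $\nu\ge\Lambda$, the scalar Chernoff bound and a union bound over $a$ give $\tilde\theta\in\Theta$.

Apply the matrix Chernoff inequality to $\tilde G$ and to its $M$ versions with one sample removed. Here $\gamma=4/k$, and we take $\varepsilon^2=c\Lambda/(\lambda k)\le1/4$. Each matrix then lies between $1-\varepsilon$ and $1+\varepsilon$ times its counterpart for $\hat\theta$. Restricting to $A$ and inverting shows that the inverses differ by at most $2\varepsilon/\lambda$ in norm. With large constants, each of the three steps fails with probability at most $1/12$.
\end{proof}

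\begin{lemma}\label{lem:unif}
For each $\theta\in\Theta$, let $\Phi_\theta\ge0$ be a function of the data that is $\Gamma$-Lipschitz on $\cG$ and satisfies $\E_Q\Phi_\theta^2\le m^2$. Then, with high probability,
\[
\max_{\theta\in\Theta}\Phi_\theta^2\le c(m^2+\Gamma^2M\eta).
\]
\end{lemma}

\begin{proof}
The set $\cG\cap\{\Phi_\theta\le2m\}$ has $Q$-probability at least $1/2$, and the map $(\V{z}_\mu)_\mu\mapsto\V{x}$ is $N^{-1/2}$-Lipschitz. Gaussian concentration gives
\[
Q\big(\cG\cap\{\Phi_\theta>2m+\Gamma\sqrt{2t/N}\}\big)\le e^{-t}.
\]
Take $t=7MN\eta$. By \Req{count}, $t\ge\ln|\Theta|+M\kappa+2\Lambda$. A union bound over $\Theta$, \Req{transfer} with $j=M$, and Lemma~\ref{lem:good} finish the proof.
\end{proof}

\subsection{The Newton formula}
We now show that the quadratic form in ACV is close to the trace, simultaneously for all profiles in $\Theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
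For a profile $\theta$, put
\[
\V{r}_\mu(\theta)=\big(C_\mu^{\lo}-T_\mu(J)\big)\V{b}^\mu,\qquad\Phi_\theta^2=\sum_\mu\|\V{r}_\mu(\theta)\|^2 .
\]
Then $\V{r}_\mu(\hat\theta)=\V{u}_\mu^{\rm ACV}-\V{u}_\mu^{\rm tr}$. From $\|\Sigma_\mu\|\le1/N$ we get
\begin{equation}\label{eq:T}
\|T_\mu(H)\|\le\min\Big\{\|H\|,\frac{\|H\|_*}{N}\Big\},\qquad
\|T_\mu(H)\V{v}\|^2\le\frac{\|H(\V{v}\otimes I_N)\|_\Fr^2}{N}.
\end{equation}
We fix $\theta\in\Theta$ and verify the hypotheses of Lemma~\ref{lem:unif}.

\emph{Second moment.} For a fixed profile, $J^{\lo}$ is independent of $\V{x}_\mu$. Summing the variances of $L$ quadratic forms gives
\[
\E_Q\big\|\big(C_\mu^{\lo}-T_\mu(J^{\lo})\big)\V{b}^\mu\big\|^2\le\frac{2}{N^2}\E_Q\|J^{\lo}(\V{b}^\mu\otimes I_N)\|_\Fr^2\lesssim\frac1N .
\]
By \Req{res}, \Req{T} and $\tr F^\mu\le1$,
\begin{equation}\label{eq:onesample}
\|T_\mu(J^{\lo})-T_\mu(J)\|\le\frac{\|\V{x}_\mu\|^2}{\lambda^2N}.
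\end{equation}
Hence $\E_Q\Phi_\theta^2\lesssim M/N$.

\emph{Lipschitz constant.} Vary the data by $d\V{x}$ with the profile fixed. Let $Y$ be the matrix obtained by stacking the blocks $(F^\mu)^{1/2}X^\mu$. Then $G=\lambda_2I+Y^\top Y$ and $\|dY\|_\Fr\le\|d\V{x}\|$. From $JY^\top YJ\preceq JGJ=J$ we get $\|YJ\|\le\lambda^{-1/2}$. Since $dJ=-J\,dG\,J$, for all data,
\begin{equation}\label{eq:dJ}
\|dJ\|_\Fr\le2\lambda^{-3/2}\|d\V{x}\| .
\end{equation}

In the derivative of $C_\mu^{\lo}$, write $dJ^{\lo}$ as $-J^{\lo}dG\,J^{\lo}$ plus a term involving only $d\V{x}_\mu$. By \Req{res}, on $\cG$,
\begin{equation}\label{eq:dr}
d\V{r}_\mu=(I+C_\mu^{\lo}F^\mu)X^\mu\,dJ\,(\V{\beta}^\mu\otimes\V{x}_\mu)-T_\mu(dJ)\V{b}^\mu+\V{g}_\mu ,
\end{equation}
where $\V{\beta}^\mu=(I+F^\mu C_\mu^{\lo})\V{b}^\mu$ and $\|\V{g}_\mu\|\lesssim\|d\V{x}_\mu\|$. The factor in front of $dJ$ has norm $\lesssim1$.

Put $\V{t}^\mu=(\V{p}^\mu+\V{e}_{y_\mu})/2$. This is a probability vector, and $\sum_\mu t_a^\mu\lesssim\nu$ for every $a$. The last inequality in \Req{F} gives $|b^\mu_a|+|\beta_a^\mu|\lesssim t_a^\mu$. Every vector satisfies $\V{v}\V{v}^\top\preceq\|\V{v}\|_1\diag(|v_a|)$. With \Req{good}, this yields
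\[
\Big\|\sum_\mu\V{\beta}^\mu\V{\beta}^{\mu\top}\otimes\V{x}_\mu\V{x}_\mu^\top\Big\|
\lesssim\max_a\Big\|\sum_\mu t_a^\mu\V{x}_\mu\V{x}_\mu^\top\Big\|\lesssim1+\omega,
\qquad\Big\|\sum_\mu\V{b}^\mu\V{b}^{\mu\top}\Big\|\lesssim\nu .
\]
Therefore, using \Req{T} and \Req{dJ},
\begin{equation}\label{eq:lip}
\sum_\mu\|dJ(\V{\beta}^\mu\otimes\V{x}_\mu)\|^2\lesssim(1+\omega)\|d\V{x}\|^2,\qquad
\sum_\mu\|T_\mu(dJ)\V{b}^\mu\|^2\lesssim\omega\|d\V{x}\|^2 .
\end{equation}
As $\cG$ is convex, \Req{dr} shows that $\Phi_\theta$ is Lipschitz on $\cG$ with $\Gamma^2\lesssim1+\omega$.

\emph{Conclusion.} Lemma~\ref{lem:unif} gives $\max_\Theta\Phi_\theta^2\lesssim M(1+\omega)\eta$ with high probability. For data in this event and in $\cG$, choose $\tilde\theta\in\Theta$ as in Lemma~\ref{lem:sparse}. Then
\[
\|\V{r}_\mu(\hat\theta)-\V{r}_\mu(\tilde\theta)\|\lesssim\sqrt\delta+\|\tilde{\V{b}}^\mu-\V{b}^\mu\| ,
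\]
so $M^{-1}\sum_\mu\|\V{r}_\mu(\hat\theta)\|^2\lesssim(1+\omega)\eta$. Part (a) and $h/N\le\delta$ complete the proof.
\end{proof}

\subsection{When does ACV fail?}
The active features of a small class are those on which its own samples happen to be large. The quadratic form in ACV is biased by this selection, whereas the trace is not. We now compute the bias.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
All estimates below hold with probability tending to one. Here $\kappa=0$, $\nu=O(\ln N)$ and $\omega\to0$. By Theorem~\ref{thm:main}(a,c), both $\epsilon^{\rm tr}$ and $\epsilon^{\rm SA}$ equal $\LOOE+o(1)$.

Lemma~\ref{lem:load} and \Req{jensen} give
\[
\max_{\mu,a}p_a^\mu\le e^{O(\sqrt{\ln N})}/L=N^{-1+o(1)}.
\]
Since $M=nN$, we also have $\|\sum_\mu\V{x}_\mu\V{x}_\mu^\top\|=O(1)$. Together with $F^\mu\preceq\diag(\V{p}^\mu)$, this shows that $J$ and all $J^{\lo}$ are within $o(1)$, in operator norm, of the coordinate projection onto $A$. Moreover $\|\V{b}^\mu+\V{e}_{y_\mu}\|=o(1)$.

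Let $I_a=\{i:\hat w_{ai}\ne0\}$. Uniformly in $\mu$,
\[
\V{u}_\mu^{\rm ACV}=\hat{\V{u}}_\mu-\V{e}_{y_\mu}\sum_{i\in I_{y_\mu}}x_{\mu i}^2+o(1),\qquad
\V{u}_\mu^{\rm tr}=\hat{\V{u}}_\mu-\V{e}_{y_\mu}\frac{|I_{y_\mu}|}{N}+o(1).
\]
Because $p^\mu_{y_\mu}=o(1)$, lowering the overlap of the true class by $s\ge0$ raises $q_\mu$ by $s+o(1)$. With $z_{\mu i}=\sqrt Nx_{\mu i}$, we obtain
\begin{equation}\label{eq:bias}
\LOOE-\epsilon=\frac{|A|}{NL}+o(1),\qquad
\epsilon^{\rm ACV}-\LOOE=\frac1{MN}\sum_\mu\sum_{i\in I_{y_\mu}}(z_{\mu i}^2-1)+o(1).
\end{equation}

By optimality, $i\in I_a$ if and only if $|S_{ai}-\xi_{ai}|>\lambda_1$, where $\V{\xi}_a=\sum_\mu p_a^\mu\V{x}_\mu$. The bounds above give $\max_a\|\V{\xi}_a\|\le N^{-1/2+o(1)}$. The variables $g_{ai}=\sqrt{N/n}\,S_{ai}$ are independent and standard normal. For fixed $\varepsilon>0$, only $o(NL)$ pairs have $\sqrt{N/n}\,|\xi_{ai}|>\varepsilon$, and only $O(\varepsilon NL)$ pairs have $\big||g_{ai}|-\tau\big|\le\varepsilon$. Hence $A$ differs from $\{(a,i):|g_{ai}|>\tau\}$ in $o(NL)$ pairs. By the Cauchy--Schwarz inequality, substituting the latter set changes \Req{bias} by $o(1)$.

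By the law of large numbers, the two limits are $\Pr(|g|>\tau)$ and $\E[(z^2-1)\mathbf{1}\{|g|>\tau\}]$, where $z$ and $g$ are jointly standard normal with correlation $n^{-1/2}$. Finally,
\[
\E[z^2-1\mid g]=\frac{g^2-1}{n},\qquad
\E[(g^2-1)\mathbf{1}\{|g|>\tau\}]=\sqrt{2/\pi}\;\tau e^{-\tau^2/2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
We have bounded the errors of both formulas of \citet{OK} for a number of classes that may exceed any power of the dimension. Under the conditions of Corollary~\ref{cor}, ACV is accurate once the number of samples per class diverges, however slowly, and no fixed number is enough. With isotropic noise, SAACV needs no such condition. It should therefore be viewed as an approximation of the trace formula, which stays valid when ACV does not. For a general common covariance or long-tailed class sizes, the probe formula plays the same role.

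Several questions remain open. Our bounds are polynomial in $1/\lambda_2$, so they do not cover the pure $\ell_1$ penalty, whose Hessian can have zero modes. They also exclude class means as long as the noise vector, for which $\kappa\asymp N$. Finally, we claim sharpness only for the threshold in $L/M$ and not for the rates. For a single predictor with Gaussian features, \citet{B2} obtains a smaller error than ours.

\appendix
\section{The SA approximation}
Here we prove Theorem~\ref{thm:main}(c). We first show that the self-consistent equation is stable with constants independent of $L$. Contraction arguments for equations of this type appear in \citet{HRS}.

\begin{lemma}\label{lem:contr}
Fix a profile and $s\ge0$, and put $\zeta=Ns/\lambda_2$. The map $\Psi_s$ has a unique fixed point $C_*\succeq0$. For every $C\succeq0$, the iterates started at $C$ converge to $C_*$, and
\[
\|C-C_*\|\le(1+\zeta)^2\|C-\Psi_s(C)\| .
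\]
\end{lemma}

\begin{proof}
Say that two positive semidefinite matrices are $t$-close if each is at most $1+t$ times the other. Let $d(C,C')$ be the least $t\ge0$ for which $I+C$ and $I+C'$ are $t$-close. Then $d(C,C')\le\|C-C'\|$. If $C,C'\preceq\zeta I$, also $\|C-C'\|\le(1+\zeta)d(C,C')$.

Let $t=d(C,C')$. We can write
\[
K(F,C)=F^{1/2}\big((I-F)+F^{1/2}(I+C)F^{1/2}\big)^{-1}F^{1/2}.
\]
Since $F^\mu\preceq I$, the matrices $K(F^\mu,C)$ and $K(F^\mu,C')$ are $t$-close. Hence so are $\Psi_s(C)$ and $\Psi_s(C')$. From $0\preceq\Psi_s\preceq\zeta I$ we get $\Psi_s\preceq\frac{\zeta}{1+\zeta}(I+\Psi_s)$, and therefore
\[
d(\Psi_s(C),\Psi_s(C'))\le\frac{\zeta}{1+\zeta}\,d(C,C').
\]
This gives uniqueness. It also shows that the $j$th and $(j+1)$th iterates differ in norm by at most $(1+\zeta)\big(\frac\zeta{1+\zeta}\big)^j\|C-\Psi_s(C)\|$. Summing over $j\ge0$ proves the rest.
\end{proof}

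From now on $\Sigma_\mu=I/N$. We write $T=T_\mu$ and $\Psi=\Psi_{1/N}$, and we denote by $C_*(\theta)$ the fixed point of $\Psi$ for the profile $\theta$. The next lemma follows the usual leave-one-out derivation of a deterministic equivalent \citep{SilBai}. To avoid factors of $L$, we use \Req{F} to pass from entrywise bounds to operator norm bounds.

\begin{lemma}\label{lem:mean}
Fix a deterministic profile $\theta$ and put $\bar T_\theta=\E_QT(J)$. Then
\[
\E_Q\|T(J)-\bar T_\theta\|_{\max}^2\lesssim\Lambda/N^2,\qquad\|\bar T_\theta-C_*(\theta)\|^2\lesssim\Lambda/N .
\]
\end{lemma}

\begin{proof}
Write $\E=\E_Q$ and $\bar T=\bar T_\theta\succeq0$. By \Req{T} and \Req{dJ}, each entry of $T(J)$ is a Lipschitz function of $(\V{z}_\mu)_\mu$ with constant $\lesssim1/N$. Gaussian concentration gives the first claim. Combining it with \Req{onesample} and the Hanson--Wright inequality for the $ML^2$ entries of the $C_\mu^{\lo}$, we get
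\[
\E\Delta^2\lesssim\Lambda/N,\qquad\text{where }\Delta=\max_\mu\|C_\mu^{\lo}-\bar T\|_{\max}.
\]

Put $\bar K_\mu=K(F^\mu,\bar T)$, $R=N^{-1}\sum_\mu\bar K_\mu$ and $\bar J=((\lambda_2I+R)\otimes I_N)_A^{-1}$. These matrices are deterministic, and $T(\bar J)=\Psi(\bar T)$. The resolvent identity gives
\[
\bar J-J=\sum_\mu\bar J\big(X^{\mu\top}F^\mu X^\mu-N^{-1}\bar K_\mu\otimes I\big)J .
\]
From $F^\mu=\bar K_\mu(I+\bar TF^\mu)$ and \Req{res},
\[
F^\mu X^\mu J=\bar K_\mu X^\mu J^{\lo}+\bar K_\mu(\bar T-C_\mu^{\lo})F^\mu X^\mu J .
\]
The matrix $X^{\mu\top}\bar K_\mu X^\mu$ is independent of $J^{\lo}$ and has mean $N^{-1}\bar K_\mu\otimes I$. Using \Req{res} once more, we obtain
\begin{equation}\label{eq:meanid}
\bar J-\E J=\E\sum_\mu\bar J\Big(X^{\mu\top}\bar K_\mu(\bar T-C_\mu^{\lo})+\frac1N(\bar K_\mu\otimes I)J^{\lo}X^{\mu\top}\Big)F^\mu X^\mu J .
\end{equation}

Take a unit vector $\V{v}\in\mR^L$ and put $V=\V{v}\otimes I_N$, so that $\V{v}^\top T(H)\V{v}=N^{-1}\tr(V^\top HV)$. Since $JY^\top YJ\preceq J$ and $\bar J(R\otimes I)\bar J\preceq\bar J$,
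\begin{gather*}
\sum_\mu\|(F^\mu)^{1/2}X^\mu JV\|_\Fr^2\le\frac N\lambda,\\
\E\sum_\mu\|\bar K_\mu^{1/2}X^\mu\bar JV\|_\Fr^2=\frac1N\sum_\mu\|(\bar K_\mu^{1/2}\otimes I)\bar JV\|_\Fr^2\le\frac N\lambda .
\end{gather*}
For $\V{s}\in[-1,1]^L$, \Req{F} gives $\V{s}^\top\bar K_\mu\V{s}\le\V{s}^\top F^\mu\V{s}\le2$. Thus $\bar K_\mu^{1/2}$ and $(F^\mu)^{1/2}$ map unit vectors to vectors of $\ell_1$ norm at most $\sqrt2$. It follows that
\[
\|\bar K_\mu^{1/2}(\bar T-C_\mu^{\lo})(F^\mu)^{1/2}\|\le2\Delta .
\]
Also $\|(\bar K_\mu^{1/2}\otimes I)J^{\lo}X^{\mu\top}(F^\mu)^{1/2}\|\le\|\V{x}_\mu\|/\lambda$. Applying the Cauchy--Schwarz inequality to the two terms of \Req{meanid} gives
\[
|\V{v}^\top(\Psi(\bar T)-\bar T)\V{v}|\le\frac{2(\E\Delta^2)^{1/2}}{\lambda}+\frac{\E\max_\mu\|\V{x}_\mu\|}{\lambda^2\sqrt N}\lesssim\sqrt{\frac\Lambda N}.
\]
The matrix on the left is symmetric, so Lemma~\ref{lem:contr} proves the second claim.
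\end{proof}

We also need to know that the sampling of sec.~\ref{sec:profiles} hardly moves the fixed point.

\begin{lemma}\label{lem:sparse2}
With probability at least $3/4$ over the sampling, $\|C_*(\tilde\theta)-C_*(\hat\theta)\|^2\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $C=C_*(\hat\theta)\preceq I/\lambda$. Fix a sample and drop its index. Put $D=\tilde F-F$, $U=(I+FC)^{-1}$ and $\tilde U=(I+\tilde FC)^{-1}$. Then
\[
K(\tilde F,C)-K(F,C)=\tilde UDU^\top=UDU^\top-UD(C\tilde U)DU^\top .
\]
Here $0\preceq C\tilde U\preceq C$ and $\E D=0$. By \Req{sparse}, $\tilde F$ is the average of $k$ independent orthogonal projections with mean $F$, so $\E D^2\preceq F/k$. Moreover,
\[
UFU^\top=F^{1/2}(I+F^{1/2}CF^{1/2})^{-2}F^{1/2}\preceq K(F,C).
\]
Consequently
\[
\Big(1-\frac1{\lambda k}\Big)K(F,C)\preceq\E K(\tilde F,C)\preceq K(F,C).
\]

Apply the matrix Chernoff inequality to $\lambda_2I+N^{-1}\sum_\mu K(\tilde F^\mu,C)$ with $\gamma=1/N$. With probability at least $3/4$, this matrix is $t$-close to $\lambda_2I+N^{-1}\sum_\mu K(F^\mu,C)$ for some $t\lesssim\sqrt\delta$. Then $\tilde\Psi(C)$ is $t$-close to $\Psi(C)=C$. Lemma~\ref{lem:contr} for $\tilde\theta$ finishes the proof.
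\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The Hanson--Wright inequality and \Req{transfer}, applied to each $\|\V{x}_\mu\|^2$, give $|N\sigma_x^2-1|\le c\sqrt{h/N}$ with high probability. The parameter $s$ enters $\Psi_s$ only through $\lambda_2/s$. Hence $\Psi_{\sigma_x^2}(C)$ and $\Psi(C)$ are $c\sqrt\delta$-close for every $C\succeq0$, and Lemma~\ref{lem:contr} gives
\[
\|C_{\rm SA}-C_*(\hat\theta)\|^2\lesssim\delta .
\]

For $\theta\in\Theta$, now put
\[
\Phi_\theta^2=\sum_\mu\|(T(J)-\bar T_\theta)\V{b}^\mu\|_\infty^2 .
\]
Lemma~\ref{lem:mean} gives $\E_Q\Phi_\theta^2\lesssim M\Lambda/N^2$. By the second bound in \Req{lip}, the Lipschitz constant satisfies $\Gamma^2\lesssim\omega$. This is where SAACV gains over ACV, for which we only had $\Gamma^2\lesssim1+\omega$. Lemma~\ref{lem:unif} gives $\max_\Theta\Phi_\theta^2\lesssim M(\delta+\omega\eta)$ with high probability.

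For data in these events and in $\cG$, choose $\tilde\theta$ satisfying the conclusions of both Lemma~\ref{lem:sparse} and Lemma~\ref{lem:sparse2}. Put $H=T(\tilde J)-\bar T_{\tilde\theta}$, so that $\|H\|\lesssim1$. Then
\begin{align*}
\V{u}_\mu^{\rm tr}-\V{u}_\mu^{\rm SA}
={}&H\tilde{\V{b}}^\mu+H(\V{b}^\mu-\tilde{\V{b}}^\mu)+T(J-\tilde J)\V{b}^\mu+\big(\bar T_{\tilde\theta}-C_*(\tilde\theta)\big)\V{b}^\mu\\
&+\big(C_*(\tilde\theta)-C_*(\hat\theta)\big)\V{b}^\mu+\big(C_*(\hat\theta)-C_{\rm SA}\big)\V{b}^\mu .
\end{align*}
Average the squared $\ell_\infty$ norms over $\mu$. The first term gives $\Phi_{\tilde\theta}^2/M\lesssim\delta+\omega\eta$, and each of the others gives $\lesssim\delta$. Together with part (a), this yields $\cE^{\rm SA}\lesssim\omega L/M+(1+\omega)\delta$.
\end{proof}

\end{document}
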